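\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\ex}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ov}{\overline}

\begin{document}

\title[Universal lower bounds for the single big jump approximation]{Universal lower bounds for the single big jump approximation of heavy tailed sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60F10; Secondary: 60G50, 60E05}

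\begin{abstract}
Let $S_n$ be a sum of $n$ i.i.d.\ random variables with a heavy right tail $G$. How well can $nG(x)$ approximate $\P(S_n>x)$, if we are free to choose the law? We answer this for fixed $n\ge2$ and $x\to\infty$, with no regularity assumption. For every law there is a real number $n_*$ such that, for each $n$, the relative error divided by $G(x)^2$ has upper limit at least $\frac{\pi}{12}(n-1)|n-n_*|$. For every $n_*$, some law attains all these bounds at once. For point probabilities of integer-valued sums the sharp constant is $\frac\pi4$. We also show that the relative error is $o(x^{-3})$ for at most one $n$, and that it is $\Ocal(x^{-3})$ for two values of $n$ only if the summands are centred and $G(x)\sim cx^{-3/2}$. A step distribution from the theory of random triangulations achieves $\Ocal(x^{-3})$ for every $n$.
\end{abstract}

\maketitle

\section{Introduction and setting}

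Let $(X_i)_i$ be i.i.d.\ real random variables, $S_n=\sum_{i=1}^nX_i$ and $G(x)=\P(X_1>x)$. If $G$ is heavy and sufficiently regular, a large value of $S_n$ is produced by a single summand, and $\P(S_n>x)\sim nG(x)$ as $x\to\infty$. For fixed $n$ this goes back to Chistyakov \cite{Chi}. See \cite{DDS,Ber,BBY} for growing $n$ and for local versions. The accuracy of the approximation is measured by
\begin{equation}\label{eq:AB}
A(x,n)=\left|\frac{\P(S_n=x)}{n\P(X_1=x)}-1\right|\qquad\text{and}\qquad B(x,n)=\left|\frac{\P(S_n>x)}{nG(x)}-1\right|\,,
\end{equation}
where $A$ is used for $\Z$-valued summands only.

Vogel \cite{Vog} bounded both errors for regularly varying tails. For a tail index $\alpha\in(0,2)$ and CLT scale $a_n$, his bound is $(a_n/x)^{\alpha/(\alpha+1)-\e}$ plus a contribution of the slowly varying function, and he expects it to be essentially optimal. Under smoothness assumptions there are second-order results and expansions, see \cite{OW,Gel,BO,BM}. These works fix a class of regular laws and then estimate the error. We ask the reverse question:
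\begin{center}
\emph{How small can the error be, among all heavy-tailed laws?}
\end{center}

The expansions do not decide this. They say nothing about irregular tails, and their leading coefficient may vanish, as it does for positive summands with $\alpha=1/2$. For a single value of $n$ there need not be any error at all. The generating function $\phi(z)=1-\sqrt{1-z}$ satisfies $\phi^2=2\phi-z$, so its law has $A(x,2)=0$ for all $x\ge2$. The same identity occurs for random planar maps: after a reflection, it is Tutte's equation for the step distribution of the peeling process, see \cite[Eqs.~(9) and (16)]{Bud}.

We show that there is a universal obstruction as soon as two values of $n$ are considered. Our first result measures it against the tail itself. The relative error is $o(G(x)^2)$ for at most one $n\ge2$, and we find the sharp constants, simultaneously in $n$. They are attained only at tail index $1/2$. Our second result measures it in powers of $x$, as in \cite{Vog}. Here the best possible exponent is $3$, and it is attained only at tail index $3/2$.

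The closest results we know without regularity assumptions are of first order or qualitative. Foss and Korshunov \cite{FK}, building on Rudin \cite{Rud}, proved that $\liminf\P(S_2>x)/G(x)=2$ for every heavy-tailed law on $[0,\infty)$. Carlen, Jauslin, Lieb and Loss \cite{CJLL} proved that a probability density with $g*g\le 2g$ everywhere has no first moment.

Our proofs use the Wiener--Hopf factorisation. A very small error for one $n$ forces the ascending factor to behave like a square root. This step was suggested by the peeling process, where such a square root appears explicitly \cite{Bud,BC}. A second value of $n$ then isolates the cube of that factor, whose contribution has a fixed sign.

Throughout, \emph{heavy-tailed} means only that
\begin{equation}\label{eq:heavy}
\E\big[\ex^{\lambda X_1}\big]=\infty\qquad\text{for all }\lambda>0\,.
\end{equation}
The left tail is arbitrary. Our lower bounds concern fixed $n$ and upper limits as $x\to\infty$, and sums are uncentred except in Theorem \ref{ThmCentre}. If $\P(X_1=x)=0$, we set $A(x,n)=0$ when $\P(S_n=x)=0$ and $A(x,n)=\infty$ otherwise. We write $f\asymp g$ if $f=\Ocal(g)$ and $g=\Ocal(f)$.

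\section{Results}

For $2\le n<k$, set
\begin{equation}
K(n,k)=\limsup_{x\to\infty}\frac1{G(x)^2}\left(\frac{B(x,n)}{n-1}+\frac{B(x,k)}{k-1}\right)\in[0,\infty]\,.
\end{equation}

\begin{theorem}\label{Thm1}
Suppose that $X_1$ is heavy-tailed.
\begin{enumerate}
\item For all $2\le n<k$, we have $K(n,k)\ge\frac{\pi}{12}(k-n)$. If equality holds for one pair, then $G$ is regularly varying with index $-1/2$.
\item There exists $n_*\in\R$ such that for every $n\ge2$
\begin{equation}\label{eq:lowB}
\limsup_{x\to\infty}\frac{B(x,n)}{G(x)^2}\ge\frac{\pi}{12}(n-1)|n-n_*|\,,
\end{equation}
and, if $X_1$ is $\Z$-valued,
\begin{equation}\label{eq:lowA}
\limsup_{x\to\infty}\frac{A(x,n)}{G(x)^2}\ge\frac{\pi}{4}(n-1)|n-n_*|\,.
\end{equation}
\end{enumerate}
Conversely, for every $n_*\in\R$ there is a heavy-tailed law on $\{0,1,2,\ldots\}$ for which, for all $n\ge 2$, the upper limits in \eqref{eq:lowB} and \eqref{eq:lowA} are limits and equality holds.
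\end{theorem}

Choosing $n_*\in[n,k]$ shows that part (1) is sharp for every pair.

\begin{example}\label{Ex1}
For the L\'evy distribution, $\P(S_n>x)=\operatorname{erf}(n/\sqrt{2x})$. Hence $B(x,n)\sim\frac{\pi}{12}(n^2-1)G(x)^2$, which is equality in \eqref{eq:lowB} with $n_*=-1$. By Theorem \ref{Thm1}, every heavy-tailed law satisfies
\begin{equation}
\liminf_{n\to\infty}\ \limsup_{x\to\infty}\frac{|\P(S_n>x)-nG(x)|}{(nG(x))^3}\ge\frac{\pi}{12}\,,
\end{equation}
so none does better than the L\'evy distribution in this sense.
\end{example}

The laws attaining these bounds have $G(x)^2=x^{-1+o(1)}$. Faster decay in $x$ is possible for lighter tails, but only up to a point.

\begin{theorem}\label{Thm2}
Suppose that $X_1$ is heavy-tailed and that $B(x,n)+B(x,k)=\Ocal(x^{-3})$ for some $2\le n<k$. Then, for some $c>0$,
\begin{equation}
G(x)\sim cx^{-3/2}\,,\qquad\P(X_1<-x)=o(x^{-3/2})\,,\qquad\E[X_1]=0\,,
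\end{equation}
and $K(n,k)\ge\frac{35\pi}{4}(k-n)$. In particular, for any heavy-tailed law, $B(x,n)=o(x^{-3})$ holds for at most one $n\ge2$.
\end{theorem}

For $\Z$-valued summands we have $B(x,n)\le\sup_{y>x}A(y,n)$, so the theorem applies to the local error as well. Its exponent and its constant are both attained. The next law is, up to reflection, the step distribution of Angel's peeling process of the uniform infinite planar triangulation \cite{Ang}.

\begin{theorem}\label{Thm3}
Let $X_1$ take values in $\{-1,1,2,\ldots\}$, with $\E[z^{X_1}]=1+\frac{2}{3z}(1-z)^{3/2}$. There is $C>0$ such that
\begin{equation}\label{eq:unif}
A(x,n)\le C\,\frac{n^2}{x^{3}}\qquad\text{for all integers }n\ge2\text{ and }x\ge1\,.
\end{equation}
Furthermore, $B(x,n)/G(x)^2\to\frac{35\pi}{4}(n-1)(n-2)$ as $x\to\infty$, for every $n\ge2$.
\end{theorem}

This law has $a_n\asymp n^{2/3}$, so \eqref{eq:unif} reads $A(x,n)=\Ocal((a_n/x)^3)$, while the exponent of \cite{Vog} is $3/5-\e$. By Theorem \ref{Thm2}, no heavy-tailed law satisfies such a bound, for all $n$ and large $x$, with an exponent above $3$.

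Finally, we show that centring the sums does not help unless the tail is very heavy.

\begin{theorem}\label{ThmCentre}
Suppose that $X_1$ is heavy-tailed and $\liminf_{x\to\infty}\sqrt{x}\,G(x)=0$. Let $(b_n)_n$ be any real sequence (integer, in the case of $A$), and replace $S_n$ by $S_n-b_n$ in \eqref{eq:AB}. Then parts (1) and (2) of Theorem \ref{Thm1} remain true. So does Theorem \ref{Thm2}, with $\E[X_1]=b_n/(n-1)=b_k/(k-1)$ in place of $\E[X_1]=0$.
\end{theorem}

\begin{remark}
In \cite{Vog} the sums are centred only when $\alpha\ge1$. Hence our lower bounds apply to the error exactly as it is defined there. The condition on $G$ in Theorem \ref{ThmCentre} cannot be omitted: in Example \ref{Ex1}, the choice $b_n=-(n^2-1)/3$ reduces the error to $\Ocal(G(x)^4)$ for every $n$.
\end{remark}

\section{An application}

Consider the compound Poisson process $Y_t=S_{N_t}$, where $(N_t)_t$ is a Poisson process of rate one, independent of $(X_i)_i$. Its tail is commonly approximated by that of its L\'evy measure. The next result limits the accuracy of this approximation at all times but one.

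\begin{proposition}\label{PropPoisson}
If $X_1$ is heavy-tailed, there exists $t_*\in\R$ such that for every $t>0$
\begin{equation}
\limsup_{x\to\infty}\frac{|\P(Y_t>x)-tG(x)|}{G(x)^3}\ge\frac{\pi}{12}\,t^2|t-t_*|\,.
\end{equation}
For every $t_*\in\R$ there is a heavy-tailed law with equality for all $t>0$.
\end{proposition}

The proof is given directly after that of Theorem \ref{Thm1}.

\section{Proofs}

\subsection{Technical preliminaries}

Let $\M$ be the Banach algebra of finite signed measures on $\R$, with the total variation norm. We write convolution as a product and $1$ for $\delta_0$. For $a\in\M$, set $\ov a(x)=a((x,\infty))$ and $\langle a,f\rangle=\int f\,\d a$. If $a$ is carried by $[0,\infty)$, then $\hat a$ is its Laplace transform. If $b$ is carried by $(-\infty,0]$, then
\begin{equation}\label{eq:minus}
|\ov{ab}(x)|\le\|b\|\sup_{y\ge x}|\ov a(y)|\,.
\end{equation}

Let $\mu$ be the law of $X_1$, assumed heavy-tailed, and let $u=1-\mu$. Call an entire function $Q$ \emph{admissible} if its Taylor coefficients at zero are nonnegative and it has no zero in the closed unit disc. Set
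\begin{equation}\label{eq:Dn}
D_n=\mu^n-n\mu+n-1=\sum_{j=2}^n\binom nj(-u)^j=u^2Q_n(\mu)\,,
\end{equation}
where $Q_n(\zeta)=\sum_{j=0}^{n-2}(n-1-j)\zeta^j$. Then $|\ov{D_n}(x)|=nG(x)B(x,n)$ for $x\ge0$. For $n\ge2$ the polynomial $Q_n$ is admissible, because $Q_n(1)>0$ and
\begin{equation}\label{eq:Qpos}
\operatorname{Re}\big[(1-\zeta)Q_n(\zeta)\big]=\sum_{j=1}^{n-1}\operatorname{Re}(1-\zeta^j)>0\qquad\text{for }|\zeta|\le1,\ \zeta\ne1\,.
\end{equation}

Let $H^+$ be the first positive term of $(S_j)_{j\ge1}$, and $-H^-$ the first nonpositive one. We set $H^\pm=\infty$ if there is no such term. Let $\chi$ and $\eta$ be the laws of $H^+$ and $-H^-$, restricted to $\R$. The Wiener--Hopf factorisation \cite[XII.3]{Fel} states that
\begin{equation}\label{eq:WH}
u=(1-\chi)(1-\eta)\,.
\end{equation}
For $\operatorname{Re}s\ge0$ and $x>0$, set
\[
\psi(s)=1-\hat\chi(s)\,,\qquad\kappa(s)=1-\E\big[\ex^{-sH^-};H^-<\infty\big]\,,\qquad M(x)=\int_0^x\ov\chi(y)\,\d y\,.
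\]
As $X_1$ is not identically zero, $\P(H^->0)>0$. On $(0,\infty)$, the functions $\psi$, $\kappa$ and $M$ are therefore positive, nondecreasing and concave.

Let $U$ be the renewal measure of $H^-$, including the atom at zero. It satisfies $\sup_yU([y,y+1])<\infty$. Given $a\in\M$ and $b=(1-\eta)a$, we have $a=\sum_{i<N}\eta^ib+\eta^Na$. By dominated convergence, $\ov{\eta^Na}(x)\to0$ as $N\to\infty$. Hence, for $x\ge0$,
\begin{equation}\label{eq:renew}
|\ov a(x)|\le\int|\ov b(x+y)|\,U(\d y)\qquad\text{and}\qquad\ov\chi(x)=\int G(x+y)\,U(\d y)\,.
\end{equation}
The second formula is the case $a=1-\chi$, $b=u$, in which all terms have the same sign. It gives $\ov\chi\ge G$, so $\chi$ has no exponential moments.

\begin{proposition}\label{PropLadder}
Let $Q$ be admissible and $D=u^2Q(\mu)$. Suppose that
\[
\ov D(x)=o\big(G(x)^2+x^{-2}G(x)\big)\,.
\]
Then $H^+<\infty$ almost surely, and $\psi$ is regularly varying at zero with index $1/2$. If $\ov D(x)=\Ocal(x^{-3}G(x))$, then $\psi(s)\sim c_0\sqrt s$ as $s\downarrow0$, for some $c_0>0$.
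\end{proposition}

\begin{proof}
\textbf{1. Removing the descending factor}: let $R=(1-\chi)^2Q(\mu)$, so that $D=(1-\eta)^2R$. Fix $\e>0$. Using \eqref{eq:renew} and monotonicity, we get for large $x$
\[
\big|\ov{(1-\eta)R}(x)\big|\le\e\big(G(x)+x^{-2}\big)\ov\chi(x)\,.
\]
A second application gives
\[
|\ov R(x)|\le\e\ov\chi(x)\int\big(G(x+y)+(x+y)^{-2}\big)U(\d y)\le\e\ov\chi(x)\big(\ov\chi(x)+C/x\big)\,.
\]
Both $\ov\chi(x)$ and $1/x$ are $\Ocal(M(x)/x)$. Thus
\begin{equation}\label{eq:R}
\ov R(x)=o\big(\ov\chi(x)M(x)/x\big)\,.
\end{equation}
Under the stronger hypothesis, the same steps give $\ov R(x)=\Ocal(x^{-2})$.

\textbf{2. $H^+$ is finite}: we test against truncated exponentials, in the spirit of \cite{Rud,FK}. Suppose that $p=\chi(\R)<1$. Total masses in \eqref{eq:WH} show that $\eta(\R)=1$. For each $\lambda>0$, the absence of exponential moments lets us choose $L>0$ such that
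\[
W(y)=\exp\big(\lambda\min\{\max\{y,0\},L\}\big)\qquad\text{satisfies}\qquad\langle\chi,W\rangle=1\,.
\]
Since $W(y+y')\le W(y)W(y')$, we have $\langle(1-\chi)^2,W\rangle\le1-2+1=0$. Moreover, $\|a\|_W=\langle|a|,W\rangle$ is submultiplicative, with $\|\chi\|_W=\|\eta\|_W=1$ and hence $\|\mu\|_W\le3$.

Write $Q(\zeta)=Q(1)+(1-\zeta)\tilde Q(\zeta)$, with $\tilde Q$ entire. Then
\[
R=Q(1)(1-\chi)^2+(1-\eta)a\,,\qquad a=(1-\chi)^3\tilde Q(\mu)\,,
\]
and $\|a\|_W\le C$ uniformly in $\lambda$. As $0\le W(y)-\E[W(y-H^-)]\le\kappa(\lambda)W(y)$, we obtain
\[
\langle R,W\rangle\le C\kappa(\lambda)\longrightarrow0\qquad\text{as }\lambda\downarrow0\,.
\]
On the other hand, $\langle R,W\rangle=Q(1)(1-p)^2+\int_0^\infty\ov R\,\d W$. By \eqref{eq:R}, $|\ov R|\le\e\ov\chi$ beyond some $x_0$, and $\int_0^\infty\ov\chi\,\d W=1-p$. The integral of $\ov R$ is therefore at most $\|R\|(\ex^{\lambda x_0}-1)+\e$ in modulus. Hence $\langle R,W\rangle\to Q(1)(1-p)^2>0$, a contradiction.

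\textbf{3. Factorising $Q(\mu)$}: the function $\log Q$ is analytic in a disc of radius larger than one and has real coefficients, so $\log Q(\mu)\in\M$. As in the classical Wiener--Hopf method, we exponentiate its restrictions to $(0,\infty)$ and $(-\infty,0]$. This gives $Q(\mu)=J_+J_-$, where $J_+$ is carried by $[0,\infty)$, and $J_-$ and $J_-^{-1}$ are carried by $(-\infty,0]$. On $[0,\infty)$, the function $\hat J_+$ is continuous and lies between two positive constants. Set
\[
V=(1-\chi)^2J_+=RJ_-^{-1}\,.
\]
The function $\ov\chi(x)M(x)/x$ is nonincreasing, so \eqref{eq:minus} and \eqref{eq:R} yield
\begin{equation}\label{eq:V}
y\ov V(y)=o\big(\ov\chi(y)M(y)\big)\,.
\end{equation}
The measure $V$ is carried by $[0,\infty)$ and has total mass zero. Hence, for $s>0$,
\begin{equation}\label{eq:Vhat}
\psi(s)^2\hat J_+(s)=\hat V(s)=-s\int_0^\infty\ex^{-sy}\,\ov V(y)\,\d y\,.
\end{equation}

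\textbf{4. $H^+$ has infinite mean}: suppose that $M$ is bounded. Let $T\in\M$ have density $\ov\chi$ on $(0,\infty)$, so that $\hat T(s)=\psi(s)/s$. By \eqref{eq:V}, $y\ov V(y)$ is integrable on $(0,\infty)$. As $\psi(s)=\Ocal(s)$, Equation \eqref{eq:Vhat} shows that $\int_0^\infty\ov V=0$, and then that
\[
\hat T(s)^2\hat J_+(s)=\int_0^\infty\frac{1-\ex^{-sy}}{s}\,\ov V(y)\,\d y\,.
\]
Thus $T^2J_+$ has density $x\mapsto\int_x^\infty\ov V$ on $(0,\infty)$, and
\[
\big|\ov{T^2J_+}(x)\big|\le\int_x^\infty y|\ov V(y)|\,\d y=o\big(\ov T(x)\big)\,.
\]
By \eqref{eq:minus}, the tail of $T^2Q(\mu)$ is also $o(\ov T(x))$. But $Q$ has nonnegative coefficients, so this tail is at least $Q(0)\ov{T^2}(x)\ge Q(0)\|T\|\,\ov T(x)>0$. This is a contradiction, and so $M(x)\to\infty$.

\textbf{5. Slow variation}: set $\ell(x)=x\hat V(1/x)=-\int_0^\infty\ex^{-y/x}\,\ov V(y)\,\d y$. Since $1-\ex^{-v}\asymp\min\{1,v\}$, we have $\psi(1/x)\asymp M(x)/x$. Hence $\ell>0$ and $\ell(x)\asymp M(x)^2/x$. By \eqref{eq:V}, for every $\e>0$,
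\begin{align*}
x^2|\ell'(x)|&\le C_\e+\e\int_0^\infty\ex^{-y/x}\,\ov\chi(y)M(y)\,\d y\\
&=C_\e+\frac\e2\int_0^\infty\ex^{-v}M(xv)^2\,\d v\le C_\e+2\e M(x)^2\,,
\end{align*}
where we used $M(xv)\le\max\{1,v\}M(x)$. As $M(x)\to\infty$, we get $x\ell'(x)/\ell(x)\to0$. So $\ell$ is slowly varying, and \eqref{eq:Vhat} proves the first claim.

Under the stronger hypothesis, $\ov V(y)=\Ocal(y^{-2})$. Then $\ell(x)=\ell_\infty+\Ocal(x^{-1}\log x)$ for a constant $\ell_\infty\ge0$. Slow variation excludes $\ell_\infty=0$, which proves the second claim.
\end{proof}

We now compute the tails of $u$ and $u^3$, the latter after smoothing. No regularity of $\kappa$ is needed. Let $Z$ and $Z'$ be independent Gamma variables with unit scale and shapes $1/2$ and $1$. Set
\begin{equation}\label{eq:rho}
r(x)=\psi(1/x)\kappa(1/x)\qquad\text{and}\qquad\rho(x)=\frac{\E\big[\kappa((Z+Z')/x)^3\big]}{\E[\kappa(Z/x)]^3}\,.
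\end{equation}
By Jensen's inequality and the monotonicity of $\kappa$, we have $\rho(x)\ge1$.

\begin{lemma}\label{LemCube}
Suppose that $\psi$ is regularly varying at zero with index $1/2$. Then
\begin{equation}\label{eq:G}
G(x)\sim\pi^{-1/2}\psi(1/x)\,\E[\kappa(Z/x)]\asymp r(x)\,.
\end{equation}
Furthermore, if $\Delta=\gamma u^3+u^4a$ with $\gamma>0$ and $a\in\M$, then
\begin{equation}\label{eq:cube}
\sup_{y\ge x}\ov\Delta(y)\ge\Big(\frac{\pi\gamma}{2}\rho(x)+o(1)\Big)G(x)^3\,.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{1. Smoothing}: for $f\in C_c^\infty(0,\infty)$ and $b\in\M$, write
\[
[b]_x=\int f(y)\ov b(xy)\,\d y\qquad\text{and}\qquad\Lambda(s)=\int f(y)\ex^{-sy}\,\d y\,.
\]
The function $\Lambda$ is entire and decays faster than any power of $|s|$, uniformly in $\operatorname{Re}s\ge0$. For $s\in i\R$, set $b_x(s)=\int\ex^{sy/x}\,b(\d y)$. If $b_x(s)/s$ is integrable near zero, then
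\begin{equation}\label{eq:inv}
[b]_x=\frac1{2\pi i}\int_{i\R}\Lambda(s)\,b_x(s)\,\frac{\d s}{s}\,.
\end{equation}
To see this, replace $f$ by $f(\cdot-v)$. By Fourier inversion, both sides have $v$-derivative $-\int f(y/x-v)\,b(\d y)$. Both vanish as $v\to\infty$, the right-hand side by the Riemann--Lebesgue lemma.

\textbf{2. Powers of $u$}: by \eqref{eq:WH}, $u_x(s)=\psi(-s/x)\kappa(s/x)$. For $\operatorname{Re}s\ge0$ we have $|1-\ex^{-s}|\le C(1-\ex^{-|s|})$, so $|\psi(s)|\le C\psi(|s|)$ and $|\kappa(s)|\le C\kappa(|s|)$. We use concavity for $|s|\ge1$. For $|s|\le1$ we use the monotonicity of $\kappa$ and Potter's bound \cite[Theorem 1.5.6]{BGT} for $\psi$. This gives, for large $x$ and $s\in i\R$,
\begin{equation}\label{eq:dom}
\frac{|\psi(-s/x)|}{\psi(1/x)}\le C\big(|s|^{1/4}+|s|\big)\qquad\text{and}\qquad\frac{|\kappa(s/x)|}{\kappa(1/x)}\le C(1+|s|)\,.
\end{equation}
So \eqref{eq:inv} applies to all multiples of $u$, and
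\begin{equation}\label{eq:powers}
[u^ja]_x=\Ocal\big(r(x)^j\big)\qquad\text{for }j\ge1,\ a\in\M\,.
\end{equation}

Next, $\exp(-\psi(s/x)/\psi(1/x))$ is the Laplace transform of a compound Poisson law on $[0,\infty)$, and it tends to $\ex^{-\sqrt s}$ for $s>0$. These laws therefore converge weakly. Their characteristic functions converge locally uniformly, and so do the continuous logarithms. Hence $\psi(-s/x)/\psi(1/x)\to(-s)^{1/2}$ on $i\R$, with the principal branch. By \eqref{eq:dom} and dominated convergence,
\[
[u^j]_x=\frac{\psi(1/x)^j}{2\pi i}\int_{i\R}\Lambda(s)(-s)^{j/2}\kappa(s/x)^j\,\frac{\d s}{s}+o\big(r(x)^j\big)\,.
\]
The function $\kappa$ is analytic in the right half-plane, and bounded and continuous on its closure. We may thus rotate the upper and lower halves of $i\R$ onto $(0,\infty)$, where $(-s)^{j/2}$ has the boundary values $\ex^{\mp i\pi j/2}s^{j/2}$. This gives
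\begin{equation}\label{eq:cut}
[u^j]_x=-\frac{\sin(\pi j/2)}{\pi}\,\psi(1/x)^j\int_0^\infty\Lambda(s)s^{j/2-1}\kappa(s/x)^j\,\d s+o\big(r(x)^j\big)\,.
\end{equation}

\textbf{3. Removing the smoothing}: for $j\in\{1,3\}$, set
\[
\Phi_j(x)=\frac{\psi(1/x)^j}{\pi}\int_0^\infty\ex^{-s}s^{j/2-1}\kappa(s/x)^j\,\d s\,.
\]
As $\min\{1,s\}\le\kappa(s/x)/\kappa(1/x)\le\max\{1,s\}$, we have $\Phi_j\asymp r^j$. Since $Z+Z'$ is a Gamma variable of shape $3/2$,
\[
\Phi_1(x)=\pi^{-1/2}\psi(1/x)\,\E[\kappa(Z/x)]\qquad\text{and}\qquad\Phi_3=\tfrac\pi2\rho\,\Phi_1^3\,.
\]
In particular, $\rho$ is bounded.

Let $f$ be a probability density supported in $[1-\delta,1+\delta]$, with $\delta\le1/2$. Then $|\Lambda(s)-\ex^{-s}|\le\delta s\ex^{-s/2}$ for $s>0$. Equation \eqref{eq:cut} gives, with $C$ independent of $f$ and $\delta$,
\[
\big|[u]_x+\Phi_1(x)\big|\le(C\delta+o(1))\,r(x)\,,\qquad\big|[u^3]_x-\Phi_3(x)\big|\le(C\delta+o(1))\,r(x)^3\,.
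\]
Now $-[u]_x=\int f(y)G(xy)\,\d y$. This is at most $G(x)$ if $f$ is supported in $[1,1+\delta]$, and at least $G(x)$ if $f$ is supported in $[1-\delta,1]$. Letting $\delta\downarrow0$ proves \eqref{eq:G}.

For $f$ supported in $[1,1+\delta]$, Equation \eqref{eq:powers} and $r(x)\to0$ give
\[
\sup_{y\ge x}\ov\Delta(y)\ge[\Delta]_x\ge\gamma\Phi_3(x)-(C\gamma\delta+o(1))\,r(x)^3\,.
\]
As $\delta$ is arbitrary, \eqref{eq:cube} follows.
\end{proof}

\subsection{Proof of Theorem \ref{Thm1} and Proposition \ref{PropPoisson}}

\textbf{1. Two values of $n$}: by \eqref{eq:Dn}, for some $a\in\M$,
\begin{equation}\label{eq:Delta}
\Delta:=\binom n2^{-1}D_n-\binom k2^{-1}D_k=\frac{k-n}{3}\,u^3+u^4a\,.
\end{equation}
For $y\ge0$, we have
\begin{equation}\label{eq:DeltaTail}
|\ov\Delta(y)|\le2G(y)\left(\frac{B(y,n)}{n-1}+\frac{B(y,k)}{k-1}\right)\,.
\end{equation}
We may assume that $K(n,k)<\infty$. Then $\ov{D_n}=\Ocal(G^3)$, so Proposition \ref{PropLadder} and Lemma \ref{LemCube} apply. By \eqref{eq:DeltaTail}, $\sup_{y\ge x}\ov\Delta(y)\le(2K(n,k)+o(1))G(x)^3$. Comparing with \eqref{eq:cube}, we get
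\begin{equation}\label{eq:Krho}
K(n,k)\ge\frac\pi{12}(k-n)\limsup_{x\to\infty}\rho(x)\ge\frac\pi{12}(k-n)\,.
\end{equation}

If equality holds, then $\rho(x)\to1$. By Jensen's inequality,
\[
\E\big[\kappa((Z+Z')/x)-\kappa(Z/x)\big]=o\big(\kappa(1/x)\big)\,.
\]
The integrand is nonnegative. Restricting it to $\{Z\le1,\,Z'\ge\lambda\}$ shows that $\kappa(\lambda/x)\sim\kappa(1/x)$ for every $\lambda>1$. So $\kappa$ is slowly varying at zero. By \eqref{eq:G} and dominated convergence, $G\sim r/\sqrt\pi$, which is regularly varying with index $-1/2$.

\textbf{2. The number $n_*$}: set
\[
\beta_n=\frac{12}{\pi(n-1)}\limsup_{x\to\infty}\frac{B(x,n)}{G(x)^2}\,.
\]
By part (1), $\beta_n+\beta_k\ge|k-n|$ for all $n,k\ge2$. This means that
\[
\sup_n\,(n-\beta_n)\le\inf_k\,(k+\beta_k)\,.
\]
Both sides are finite unless every $\beta_n$ is infinite. Any real $n_*$ between them satisfies \eqref{eq:lowB}.

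Now let $X_1$ be $\Z$-valued and suppose that $A(y,n)\le\sigma G(y)^2$ for large $y$. Since $3\P(X_1=y)G(y)^2\le G(y-1)^3-G(y)^3$, we get for large $x$
\[
G(x)B(x,n)\le\sum_{y>x}\P(X_1=y)A(y,n)\le\frac\sigma3\,G(x)^3\,.
\]
Hence \eqref{eq:lowB} implies \eqref{eq:lowA}.

\textbf{3. Sharpness}: for $\theta\in\R$, let
\begin{equation}\label{eq:family}
\phi(z)=1-w-\theta w^2\,,\qquad\text{where }w=\e\sqrt{1-z}\,.
\end{equation}
For small $\e>0$ this is a probability generating function. Recall that
\begin{equation}\label{eq:coef}
[z^x](1-z)^\beta\sim x^{-1-\beta}/\Gamma(-\beta)\qquad\text{for }\beta\notin\{0,1,2,\ldots\}\,.
\end{equation}
Thus $\P(X_1=x)\sim\frac{\e}{2\sqrt\pi}x^{-3/2}$ and $G(x)^2\sim\e^2/(\pi x)$.

Choose $\theta=(n_*-2)/6$. By \eqref{eq:Dn}, $\phi^n-n\phi+n-1$ is a polynomial in $w$ without linear term. Its coefficient of $w^3$ is $-\frac16n(n-1)(n-n_*)$, and even powers of $w$ are polynomials in $z$. As $[z^x]w^3\sim\frac{3\e^3}{4\sqrt\pi}x^{-5/2}$, we obtain
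\[
\frac{\P(S_n=x)}{n\P(X_1=x)}-1=\Big(-\frac\pi4(n-1)(n-n_*)+o(1)\Big)G(x)^2\,.
\]
This is equality in \eqref{eq:lowA}. Summing over the tail replaces $\pi/4$ by $\pi/12$, which is equality in \eqref{eq:lowB}. The proof of Theorem \ref{Thm1} is complete.\qed

\medskip
For Proposition \ref{PropPoisson}, note that for $x\ge0$ the difference $\P(Y_t>x)-tG(x)$ is the tail of
\[
D^{(t)}=\ex^{-tu}-1+tu=u^2Q^{(t)}(\mu)\,,\qquad Q^{(t)}=\sum_{n\ge2}\P(N_t=n)Q_n\,.
\]
The function $Q^{(t)}$ is admissible by \eqref{eq:Qpos}. For $t<t'$ and some $a\in\M$,
\[
2t^{-2}D^{(t)}-2t'^{-2}D^{(t')}=\frac{t'-t}{3}\,u^3+u^4a\,.
\]
Let $\beta_t$ be the upper limit in the proposition, multiplied by $12/(\pi t^2)$. As in step 1, Proposition \ref{PropLadder} and \eqref{eq:cube} give $\beta_t+\beta_{t'}\ge t'-t$. The argument of step 2 then produces $t_*$.

For equality, take \eqref{eq:family} with $\theta=t_*/6$. The generating function of $D^{(t)}$ is an entire function of $w$. It equals $-\frac16t^2(t-t_*)w^3$, plus a polynomial in $z$, plus a remainder. The remainder is analytic off $[1,\infty)$ and is $\Ocal(|1-z|^{5/2})$ near $1$. By the transfer theorem \cite{FO}, its coefficients are $\Ocal(x^{-7/2})$. The computation of step 3 now gives the claim.\qed

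\subsection{Proof of Theorem \ref{Thm2}}

Proposition \ref{PropLadder} gives $\psi(s)\sim c_0\sqrt s$. Combining \eqref{eq:cube}, \eqref{eq:Delta} and \eqref{eq:DeltaTail}, we find that $G(x)^3=\Ocal(x^{-3}G(x))$. By \eqref{eq:G}, this says that $\kappa(1/x)=\Ocal(1/x)$. Hence $0<\E[H^-]<\infty$, and $\kappa(s)/s$ increases to $\E[H^-]$ as $s\downarrow0$. Equations \eqref{eq:G} and \eqref{eq:rho} then give
\[
G(x)\sim\frac{c_0\E[H^-]}{2\sqrt\pi}\,x^{-3/2}\qquad\text{and}\qquad\rho(x)\to\frac{\E[(Z+Z')^3]}{\E[Z]^3}=105\,.
\]
By \eqref{eq:Krho}, $K(n,k)\ge\frac{35\pi}4(k-n)$. As $G(x)^2\asymp x^{-3}$, the two errors cannot both be $o(x^{-3})$.

For the left tail, take independent copies of $H^+$ and $H^-$. By \eqref{eq:WH}, $\P(X_1<-y)=\P(H^--H^+\le y<H^-)$ for $y>0$. Integrating over $y\in[x,2x]$ gives
\[
x\,\P(X_1<-2x)\le\P(H^->x)\,M(x)=o(x^{-1})\,\Ocal(x^{1/2})\,.
\]
So the left tail is $o(x^{-3/2})$, and $X_1$ is integrable. Both ladder heights are almost surely finite, so the walk drifts neither to $+\infty$ nor to $-\infty$. Hence $\E[X_1]=0$.\qed

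\subsection{Proof of Theorem \ref{Thm3}}

Let $\phi(z)=1+\frac2{3z}(1-z)^{3/2}$. By \eqref{eq:coef}, $\P(X_1=x)\sim\frac{1}{2\sqrt\pi}x^{-5/2}$ and $G(x)^2\sim\frac1{9\pi}x^{-3}$.

\textbf{1. Fixed $n$}: in the expansion
\[
\phi^n=\sum_{j=0}^n\binom nj\Big(\frac2{3z}\Big)^j(1-z)^{3j/2}\,,
\]
the terms with even $j$ are Laurent polynomials. The term $j=1$ contributes exactly $n\P(X_1=x)$ for $x\ge1$. Since $\Gamma(-3/2)/\Gamma(-9/2)=-315/8$, the term $j=3$ gives
\[
\frac{\P(S_n=x)}{n\P(X_1=x)}-1=\Big(-\frac{35}{12}(n-1)(n-2)+o(1)\Big)x^{-3}\,.
\]
Summing over the tail yields $x^3B(x,n)\to\frac{35}{36}(n-1)(n-2)$, which is the second claim.

\textbf{2. A contour integral}: since $\P(X_1=x)>0$ for all $x\ge1$, it suffices to prove \eqref{eq:unif} for $x\ge5$. The function $\phi$ is analytic off $\{0\}\cup[1,\infty)$. Its boundary values on the cut are $\phi(s\pm i0)=1\pm iv(s)$, where $v(s)=\frac2{3s}(s-1)^{3/2}$. By Cauchy's formula, for any $\delta>0$,
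\begin{equation}\label{eq:Cauchy}
\P(S_n=x)=\frac1\pi\int_1^{1+\delta}\frac{\operatorname{Im}(1+iv(s))^n}{s^{x+1}}\,\d s+\frac1{2\pi i}\int_{|z|=1+\delta}\frac{\phi(z)^n}{z^{x+1}}\,\d z\,.
\end{equation}
For $n=1$, letting $\delta\to\infty$ gives $\P(X_1=x)=\frac1\pi\int_1^\infty v(s)s^{-x-1}\,\d s$. For $n\ge2$ we take $\delta=n^{-2/3}$.

\textbf{3. Estimating the cut}: on $[1,1+\delta]$ we have $nv\le1$, so
\[
|\operatorname{Im}(1+iv)^n-nv|\le(nv)^3\le n^3(s-1)^{9/2}\,.
\]
On $(1+\delta,\infty)$ we have $nv\le n^3(s-1)^{9/2}$. Hence the first term in \eqref{eq:Cauchy} differs from $n\P(X_1=x)$ by at most
\[
n^3\int_1^\infty(s-1)^{9/2}s^{-x-1}\,\d s=n^3\,\frac{\Gamma(11/2)\Gamma(x-9/2)}{\Gamma(x+1)}\le Cn^3x^{-11/2}\,.
\]

\textbf{4. Estimating the circle}: the law charges both $1$ and $2$, so $|\phi(\ex^{it})|<1$ for $0<|t|\le\pi$. Near zero, $\phi(\ex^{it})-1\sim\frac23(-it)^{3/2}$, and $\operatorname{Re}(-it)^{3/2}=-|t|^{3/2}/\sqrt2$. Thus $|\phi(\ex^{it})|\le1-2c|t|^{3/2}$ on $[-\pi,\pi]$, for some $c>0$. For $1\le|z|\le2$ off the cut, $|\phi'(z)|\le C|1-z|^{1/2}$. Therefore
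\[
\big|\phi\big((1+\delta)\ex^{it}\big)\big|\le1-2c|t|^{3/2}+C\delta(|t|+\delta)^{1/2}\le1-c|t|^{3/2}+C'/n\,.
\]
The second term in \eqref{eq:Cauchy} is hence
\[
\Ocal\big(\delta(1+\delta)^{-x}\big)=\Ocal\big(\delta(\delta x)^{-11/2}\big)=\Ocal\big(n^3x^{-11/2}\big)\,,
\]
uniformly in $n$ and $x$. Dividing both error terms by $n\P(X_1=x)\asymp nx^{-5/2}$ proves \eqref{eq:unif}.\qed

\subsection{Proof of Theorem \ref{ThmCentre}}

Replacing $X_i$ by $X_i-d$, $b_j$ by $b_j-(j-1)d$ and $x$ by $x-d$ changes neither $G(x)$ nor the centred errors $B(x,j)$. In Theorem \ref{Thm1}(1) and Theorem \ref{Thm2}, we may therefore assume that $b_n=0$. We may also assume that both errors are $\Ocal(G(x)^2+x^{-3})$, as otherwise there is nothing to prove. It suffices to show that $b:=b_k$ vanishes. The uncentred statements then apply, and Theorem \ref{Thm1}(2) follows from part (1) as before.

Since $b_n=0$, Proposition \ref{PropLadder} applies to $D_n$. We can thus use Lemma \ref{LemCube} and the formulas in its proof, with a fixed probability density $f$ supported in $[2,3]$. For large $y$, the difference $\P(S_k-b>y)-kG(y)$ is the tail of
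\[
\tilde D=\delta_{-b}D_k-k(\delta_{-b}-1)u\,.
\]
As $G$ is monotone and $G\asymp r$, both $[\tilde D]_x$ and $[\delta_{-b}D_n]_x$ are $\Ocal(r(x)^3+x^{-3}r(x))$. By \eqref{eq:Delta} and \eqref{eq:powers}, so is $[\delta_{-b}D_k]_x$. Hence
\begin{equation}\label{eq:shift}
[(\delta_{-b}-1)u]_x=\Ocal\big(r(x)^3+x^{-3}r(x)\big)\,.
\end{equation}

In \eqref{eq:inv}, the measure $\delta_{-b}-1$ contributes the factor $\ex^{-bs/x}-1=-bs/x+\Ocal(|s|^2/x^2)$. Moreover, $s\Lambda(s)$ is the Laplace transform of $f'$. Using \eqref{eq:dom}, and \eqref{eq:cut} for $f'$ and $j=1$, we obtain
\[
[(\delta_{-b}-1)u]_x=\frac{b\,\psi(1/x)}{\pi x}\int_0^\infty\Lambda(s)s^{1/2}\kappa(s/x)\,\d s+o\big(r(x)/x\big)\,.
\]
If $b\ne0$, the modulus of this expression is $\asymp r(x)/x$, because $\Lambda>0$ on $(0,\infty)$. Equation \eqref{eq:shift} then gives $1/x=\Ocal(G(x)^2)$, which contradicts $\liminf\sqrt x\,G(x)=0$. Hence $b=0$.\qed

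\end{document}
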